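\documentclass[sigconf,nonacm]{acmart}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Cost of Auditing a Watermark]{Auditing a Watermark before
Release: The Query Exponent of Worst-Case Miss Probability under Bounded
Logit Span}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shekhar, Samaraweera, and Howard compute how far a logit residual of span
$R$ can lower watermark evidence at one prefix. Their sequence-level
certificate needs samples from the modified checkpoint, which a publisher
does not have before release. We ask how many forward passes of the base
and marked models are needed to estimate the largest miss probability over
all span-$R$ modifications. For $N$ tokens, $R\le1$, and $K=NR^2$ above a
constant, the answer at fixed accuracy is $N^{\Theta(K/\log K)}$. For
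$R\ge1$ it is $e^{\Theta(NR)}$. The upper bounds hold for every vocabulary
and every pair of models. The main ingredient is a policy-ascent method
whose step sizes come from a logarithmic barrier on its whole sequence of
iterates. It needs only $O(K/\log K)$ nested rounds, although the worst
attack can lie order $K$ nats from the marked model. A matching lower bound
holds for a rank-one watermark with a single green list. With fewer
queries, every valid certificate is nearly vacuous on some model that is
in fact robust.
\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

A text watermark biases the next-token law of a language model so that a
verifier can recognize its output \cite{kgw}. OpenStamp stores this bias in
the output head and tests text by its marked-to-base log-likelihood ratio
\cite{openstamp}. Since users can alter released weights, Shekhar,
Samaraweera, and Howard \cite{ssh} describe a modification by the residual
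it adds to the logits, and bound the span of that residual. They solve the
resulting one-prefix problem exactly. For whole continuations they give an
upper bound on the miss probability of one chosen attack, computed from
samples of that attack.

A publisher deciding whether to release a model has no attacked checkpoint
to sample. The relevant number is then $\beta^\star(R)$, the largest miss
probability over \emph{all} residuals of span at most $R$. The base and
marked models determine it. How many times must they be run to find it?

The difficulty is that a residual can steer the text toward prefixes where
the watermark is weak. The best direction at one prefix depends on the best
directions at later prefixes, so Monte Carlo estimates must be nested. We
determine the cost up to a constant factor in the exponent. With $N$ scored
tokens and $K=N\min\{R^2,R\}$, the contributions are these.

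\begin{itemize}
\item For $R\le1/4$, we estimate $\beta^\star(R)$ to fixed accuracy with
$N^{O(K/\log K)}$ queries. The factor $\log K$ is saved by a new choice of
step sizes in projected policy ascent. For larger $R$, a multilevel
estimator uses $e^{O(K)}$ queries.
\item We prove matching lower bounds for every span. In particular, the
exponent $K/\log K$ cannot be improved.
\item We show that the lower bound also limits one-sided certificates.
\end{itemize}

Section~\ref{sec:related} discusses earlier work,
Section~\ref{sec:model} defines the audit, and Section~\ref{sec:results}
states the results. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Certification and bounded tampering.}
Randomized smoothing certifies watermarks against parameter or text changes
\cite{bansal,feng}. Our threat model is that of \cite{ssh}. In differential
privacy the span constraint is called bounded range, and its worst-case
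composition is studied in \cite{ddr}. On uniform bits it defines a
Santha--Vazirani source \cite{sv}. Polynomial-time tampering algorithms
attain biases that are optimal for the least vulnerable target \cite{emm}.
An audit asks for the optimum on the given target.

\paragraph{Planning and nested estimation.}
The one-prefix envelope is an expectile, by the dual representation in
\cite{bellini}, so $\beta^\star(R)$ is an $N$-fold nested expectile. Sparse
sampling \cite{kmn} and its robust version for total-variation balls
\cite{rss} avoid dependence on the state space, at a cost of the form
$N^{O(N)}$. Multilevel methods \cite{giles} give near-optimal dependence on
accuracy for repeatedly nested expectations, with constants exponential in
the depth \cite{syed}. Our estimator for large $R$ adapts that idea. For
small $R$, we reduce the nesting depth itself from $N$ to $O(K/\log K)$.

\paragraph{Borrowed techniques.}
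Running an online learner at each state goes back to \cite{ekm}.
Monotonicity of policy mirror ascent under arbitrary step sizes is used in
\cite{xiao}. Our potential is a log-barrier soft minimum, related in spirit
to the moving barriers of \cite{bss}; here its coordinates are the
iterations. The lower bound uses moment matching against the absolute value
\cite{cailow} and bounded indistinguishability \cite{bivw}. Its sine payoff
was suggested by Bourgain's bounded function with a large linear part, as
presented in \cite{iyer}.

\section{Model}\label{sec:model}

\subsection{Models, detector, and attacker}

Fix a prompt, a finite vocabulary $\mathcal V$, and a length $N$. At each
prefix $x$, the base and marked models have next-token laws $p_x$ and $q_x$
with full support. A continuation $y$ has score
\[
 \Lambda(y)=\sum_{t=1}^N\log\frac{q_{y_{<t}}(y_t)}{p_{y_{<t}}(y_t)},
\]
and is missed when $\Lambda(y)<\tau$, for a fixed $\tau>0$.

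An \emph{attack} chooses at every prefix a vector $r_x$ with
$\osc(r_x)=\max r_x-\min r_x\le R$, and samples from the law proportional
to $q_xe^{r_x}$. Define
\[
 \beta^\star(R)=\max_{\text{attacks}}\Pr(\Lambda<\tau).
\]
This is the best miss bound that follows from the span constraint alone. We
do not require the maximizing attack to come from one weight update.

Put $\rho=e^R$ and $\ip fg=\sum_vq_x(v)f(v)g(v)$. The attacked laws at $x$
are the products $q_xw$ with $w$ in the compact convex set
\[
 \mathcal W_x=\{w\ge0:\ \ip w1=1,\ \max w\le\rho\min w\}.
\]
Every such $w$ has entries in $[e^{-R},e^R]$. For a payoff
$\xi:\mathcal V^N\to[0,1]$, let $W=\xi$ on complete continuations and
\begin{equation}\label{eq:bellman}
 W(x)=\max_{w\in\mathcal W_x}\ip w{W(x\,\cdot)}.
\end{equation}
This maximum is the one-prefix envelope of \cite{ssh}. With
$\xi=\mathbf 1\{\Lambda<\tau\}$, backward induction gives
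$W(\varnothing)=\beta^\star(R)$.

\subsection{Access and cost}

A \emph{query} submits any prefix $x$ and receives $p_x$ and $q_x$. Let
$Q_\varepsilon(N,R)$ be the least worst-case number of queries with which a
randomized algorithm estimates $\beta^\star(R)$ to within $\varepsilon$,
with probability at least $2/3$, for every vocabulary and model pair. Write
\[
 K=N\min\{R^2,R\}.
\]
Up to constants, $K$ is the largest sequence-level Kullback--Leibler
divergence that an attack can have from a marked model.

\section{Results}\label{sec:results}

\subsection{From a span budget to an audit budget}

\begin{theorem}[How Many Forward Passes Does an Audit Need?]\label{thm:main}
Fix $\varepsilon\in(0,1/2)$ and $\tau>0$. For all sufficiently large $N$
and $K$,
\[
 \log Q_\varepsilon(N,R)=
 \Theta\!\left(K+\frac{K\log N}{\log K}\right),
\]
with constants depending only on $\varepsilon$ and $\tau$. Equivalently,
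$Q_\varepsilon=N^{\Theta(K/\log K)}$ for $R\le1$, and
$Q_\varepsilon=e^{\Theta(NR)}$ for $R\ge1$.
\end{theorem}

The two terms have different causes. An attack can reach a set of marked
probability $e^{-\Theta(K)}$, and the auditor has to find that set. An
attack can also make order $K/\log K$ successive decisions, each of which
takes polynomially many evaluations of the next one to resolve.

For example, $R=\sqrt{(\log N)/N}$ costs
$N^{\Theta(\log N/\log\log N)}$ queries, although $e^K$ is only $N$. For
fixed $R\le1$ and $N\to\infty$, the cost is $e^{\Theta(NR^2)}$, with
constants independent of $R$. In that regime, optimizing over all attacks
costs only a fixed power of the cost of finding a rare set.

\subsection{From one-prefix envelopes to a sequence estimator}

\begin{theorem}[Estimating the Worst Case in Few Nested Rounds]\label{thm:upper}
Fix $\varepsilon\in(0,1/2)$ and a payoff $\xi\in[0,1]$ computable from a
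continuation and the queries along it. For sufficiently large $N$ and $K$,
one can estimate $W(\varnothing)$ to within $\varepsilon$, with probability
at least $2/3$, using
\begin{enumerate}
\item[(a)] $N^{O(K/\log K)}$ queries if $R\le1/4$;
\item[(b)] $e^{O(K)}$ queries if $R\ge1/4$.
\end{enumerate}
The constants depend only on $\varepsilon$.
\end{theorem}

The theorem therefore covers other detectors as well.

The method in part (a) repeatedly evaluates the current attack by rollouts
and takes a projected gradient step at every prefix. The usual regret
analysis divides a divergence of order $K$ by the number of rounds. It asks
for at least order $K$ rounds, at a cost of $N^{O(1)}$ per nested round.

To do better, we follow the whole vector $f=(f_1,\ldots,f_m)$ of values that
the $m$ rounds assign to a prefix. Its potential is
\begin{equation}\label{eq:psi}
 \Psi(f)=\max_b\Bigl\{b+\eta\sum_{n=1}^m
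 \log\Bigl(f_n-\frac{2n}m-b\Bigr)\Bigr\},
\end{equation}
where $b$ keeps all the arguments positive and
$\eta\asymp\varepsilon/K$. We take step sizes inversely proportional to
these arguments. The curvature of the logarithm then absorbs the errors of
the gradient steps, and the potential drifts by $O(\eta K)$ along an optimal
attack.

This analysis requires the arguments to stay away from zero. Because values
improve from round to round, the optimality condition for $b$ contains a
harmonic sum. That sum keeps every argument above $e^{-2/(\eta m)}$, which
is at least $K^{-1/25}$ already for some $m=O(K/\log K)$.

The maximizing $b$ depends on future rounds. The algorithm therefore tries
a grid of values and may change its choice between short windows of tokens.

\subsection{Why fewer queries cannot suffice}

\begin{theorem}[Robust and Fragile Models That Look Alike]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix
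$\tau,\theta>0$ and let $N$ and $K$ be sufficiently large. There are two
distributions on model pairs such that
\begin{enumerate}
\item[(i)] with probability at least $1-\theta$, a pair from the first has
$\beta^\star(R)\le\theta$, and a pair from the second has
$\beta^\star(R)\ge1-\theta$;
\item[(ii)] for any algorithm making at most
$\exp\{cK(1+\log N/\log K)\}$ queries, the two output laws are within total
variation $\theta$.
\end{enumerate}
In every pair the base law is uniform, and the watermark adds
$\delta s_x$ to the logit of one green token, where $s_x\in\{0,1\}$ and
$\delta=O(1+R)$. The vocabulary is binary when $R\le8$.
\end{theorem}

This watermark is a rank-one output-head update that reads one hidden
coordinate. For small $R$, the construction contrasts two kinds of token
blocks. In one, many tokens each have a small effect, and an attacker can
add those effects up. In the other, a few tokens have large effects, and a
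small bias achieves little. We arrange that any $N^{1/9}$ endpoints of the
two blocks have exactly the same joint law. Repeating a block
$O(\log K)$ times makes its outcome reliable, which leaves room for order
$K/\log K$ nested stages.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove
Theorem~\ref{thm:main}. The second also has a consequence for upper
confidence bounds.

\begin{corollary}[Cheap Certificates Are Sometimes Vacuous]\label{cor:cert}
Suppose that a procedure outputs $U$ with $\Pr(U\ge\beta^\star(R))\ge0.95$
on every model pair, within the query budget of
Theorem~\ref{thm:lower}(ii). For sufficiently large $N$ and $K$, there is a
pair with $\beta^\star(R)\le0.01$ on which $\Pr(U\ge0.99)\ge0.9$.
\end{corollary}

No refinement of a Chernoff or tolerance bound avoids this limit, as long
as it sees the original models only through forward passes. The corollary
does not concern certificates for one attack that can be sampled, such as
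the one in \cite{ssh}.

\section{Conclusion}

The worst case over bounded-span residuals takes one sort to compute at a
single prefix. Over $N$ tokens and for $R\le1$, it takes
$N^{\Theta(K/\log K)}$ forward passes to estimate. The result is
asymptotic: our constants are far too large for 64-token continuations, and
we report no experiments. The lower bound concerns black-box access and
lets $s_x$ be an arbitrary function of the prefix, so audits that exploit
the weights or the structure of language may be cheaper. The leading
constant and the dependence on a vanishing $\varepsilon$ are not determined
here.

\appendix
\section{Proofs}

Symbols introduced in a proof are local to it, and $C$ denotes absolute
constants. We use one description of the envelope twice. For
$f:\mathcal V\to[0,1]$, the number $\max_{w\in\mathcal W_x}\ip wf$ is the
unique zero of
\begin{equation}\label{eq:root}
 \Gamma(c)=\E_{q_x}\bigl[(f-c)+(\rho-1)(f-c)_+\bigr].
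\end{equation}
Indeed, the maximum is at most $c$ exactly when $\ip{w'}{f-c}\le0$ for all
$w'\in[1,\rho]^{\mathcal V}$, that is, when $\Gamma(c)\le0$. The slope of
$\Gamma$ is at most $-1$ everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Here $K=NR^2\le N$. For an absolute constant $C_0\ge1$ chosen at the end,
set
\[
 \zeta=K^{-1/25},\quad \eta=\frac{\varepsilon}{C_0K},\quad
 m=\Bigl\lceil\frac2{\eta\log(1/\zeta)}\Bigr\rceil,\quad \nu=N^{-10}.
\]
For large $K$ we have $K/\log K\le m\le K$, $\eta m\le1$, and
$\zeta\le1/2$. Divide the positions into $J=\lceil K/\log K\rceil$
consecutive windows of nearly equal length. Each length is at most $T/R^2$,
where $T=1+\log K$.

\smallskip\noindent\emph{Step 1: reducing the vocabulary.}
At each node draw $N^4$ independent tokens from $q_x$, treat them as
distinct children of equal probability, and continue recursively. Apply
Hoeffding's inequality to \eqref{eq:root} at its true zero, with
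$f=W(x\,\cdot)$. By the slope bound, the empirical envelope of this $f$ is
within $\varepsilon/(10N)$ of $W(x)$, except with probability
$2e^{-\Omega(\varepsilon^2N^2)}$. A union bound covers all $N^{O(N)}$
nodes. Envelopes are $1$-Lipschitz in the supremum norm, so the root value
changes by at most $\varepsilon/10$.

From now on $q_x$, $\mathcal W_x$, and $W$ refer to this sampled tree. It is
generated on demand, with one query per visited node. Write
$|f|_x=\ip ff^{1/2}$.

\smallskip\noindent\emph{Step 2: the algorithm.}
Let $\mathcal G\subset[-3,-1]$ be a grid of $O(\zeta^{-2})$ points, with
every point of the interval within $\zeta^2/2$ of the grid. We define
numbers $F_n(x)$, $1\le n\le m+1$, at window boundaries, from the last
window to the first. At leaves, $F_n=\xi$.

Within a window, each $g\in\mathcal G$ has its own sequence of attacks
$w_n^g$, starting with $w_1^g\equiv1$. Let $G_n^g(x)$ be the exact
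expectation of $F_n$ at the end of the window, starting from $x$ and using
$w_n^g$. At the end itself, $G_n^g=F_n$. Dropping $g$ from the notation, the
ideal update at $x$ is
\begin{align}
 \tilde u_n&=\max\{\zeta/2,\ G_n(x)-2n/m-g\},\notag\\
 w^\circ&=\operatorname{Proj}_{\mathcal W_x}
 \Bigl(w_n+\frac{G_n(x\,\cdot)}{8\tilde u_n}\Bigr),\label{eq:update}
\end{align}
with projection in $|\cdot|_x$.

The algorithm evaluates \eqref{eq:update} with estimates $\widehat G_n$,
each an average of $N^2\nu^{-6}$ fresh rollouts, and obtains $\widehat w$.
It sets $w_{n+1}=\widehat w$ if $|\widehat w-w_n|_x\ge\nu$, and
$w_{n+1}=w_n$ otherwise. At the start of a window it sets $F_0=0$ and
\[
 F_n(x)=\max\Bigl\{F_{n-1}(x),\ \max_g\widehat G_n^g(x)-\nu\Bigr\}.
\]
The output is $F_m(\varnothing)$.

All quantities are computed on demand and stored. An estimate with index
$n$ calls $N^{O(1)}$ others. Each has either a smaller index in the same
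window, or an index at most $n$ in the next window. The recursion thus has
depth $O(m+J)$, and uses $N^{O(K/\log K)}$ queries.

Order all possible estimates by decreasing window and then by increasing
$n$. Given the earlier ones, each is an average of independent unbiased
samples in $[0,1]$. By Hoeffding's inequality and a union bound, all have
error at most $\nu^3$ with probability $1-o(1)$. Fix such an outcome for the
rest of the proof.

Projection is nonexpansive, so
$|\widehat w-w^\circ|_x\le C\zeta^{-2}\nu^3\le\nu$. If $\widehat w$ is
accepted, the projection inequality gives
$\ip{\widehat w-w_n}{\widehat G_n(x\,\cdot)}\ge4\zeta\nu^2$. Passing from
$\widehat G_n$ to $G_n$ loses at most $\nu^3$. Hence, whether or not it is
accepted,
\begin{equation}\label{eq:actual}
 \begin{gathered}
 |w_{n+1}-w^\circ|_x\le2\nu,\\
 a_n(x):=\ip{w_{n+1}-w_n}{G_n(x\,\cdot)}\ge0.
 \end{gathered}
\end{equation}
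The increments $I_n=G_{n+1}-G_n$ satisfy
\begin{equation}\label{eq:incr}
 I_n(x)=\ip{w_{n+1}}{I_n(x\,\cdot)}+a_n(x).
\end{equation}
They are nonnegative at the end of the window, and therefore throughout it.
Backward induction also gives $0\le F_n,G_n\le W$. At window starts,
$F_n\ge G_n^g-2\nu$ for every $g$. It remains to prove
$F_m(\varnothing)\ge W(\varnothing)-\varepsilon/2$.

\smallskip\noindent\emph{Step 3: the barrier.}
Call a nondecreasing vector $f\in[0,1]^m$ a \emph{profile}, and put
$\|f\|^2=m^{-1}\sum_nf_n^2$. The function $\Psi$ in \eqref{eq:psi} is
increasing in each coordinate, and $\Psi(f+c\mathbf1)=\Psi(f)+c$. Let $b(f)$
be its maximizer, and set
\[
 u_n=f_n-2n/m-b(f),\qquad \pi_n=\eta/u_n.
\]
The optimality condition is $\sum_n\pi_n=1$. We claim that profiles satisfy
\begin{equation}\label{eq:barrier}
 \begin{gathered}
 \zeta\le u_n\le4,\qquad -3\le b(f)\le-1,\\
 |b(f)-b(f')|\le16\zeta^{-2}\|f-f'\|.
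 \end{gathered}
\end{equation}

Let $k$ minimize $u_n$. Then $u_k\le\eta m\le1$ and
$-2\le f_k-2k/m\le f_m-2\le-1$. This gives the range of $b$, the bound
$u_n\le4$, and $2k/m\ge1$. Since $f$ is nondecreasing,
$u_{k-i}\le u_k+2i/m$. Therefore
\[
 \frac1\eta\ge\sum_{i=0}^{k-1}\frac1{u_k+2i/m}
 \ge\frac m2\log\Bigl(1+\frac1{u_k}\Bigr),
\]
and the choice of $m$ gives $u_k\ge\zeta$. Finally, implicit
differentiation gives
$\partial b/\partial f_n=u_n^{-2}/\sum_iu_i^{-2}\le16/(m\zeta^2)$. Profiles
form a convex set, so the Lipschitz bound follows.

\smallskip\noindent\emph{Step 4: comparison with an optimal attack.}
Let $w^\star$ attain \eqref{eq:bellman} at every node, and let
$X_0,\ldots,X_N$ be its sequence of prefixes. Below, $\E$ refers to this
path, and $\E_x$ to one step from $x$.

For each window start $x$, define the profile
$\bar f=\E[F(X_{\rm end})\mid X_{\rm start}=x]$. Choose $g\in\mathcal G$
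with $|g-b(\bar f)|\le\zeta^2/2$, and use this $g$ below $x$ throughout the
window. The choice is made only in the analysis.

At a node $x$, write $G(x)=(G_n(x))_{n\le m}$ and
\begin{gather*}
 \Delta_n(v)=G_n(xv)-G_n(x),\qquad s_n=w_{n+1}-w_n,\\
 D_n=|w^\star-w_n|_x^2\le CR^2,\\
 a(x)=\sum_{n\le m}a_n(x),\qquad e(x)=\E_x\|\Delta\|^2.
\end{gather*}
Then $\ip{w_n}{\Delta_n}=0$ and
$a_n=\ip{s_n}{\Delta_n}=\ip{w_{n+1}}{\Delta_n}$. The projection inequality
for \eqref{eq:update} reads
\[
 \ip{w^\star-w^\circ}{\Delta_n}
 \le8\tilde u_n\ip{w^\circ-w_n}{w^\star-w^\circ}.
\]
Replace $w^\circ$ by $w_{n+1}$, using \eqref{eq:actual} and
$\tilde u_n\le4$, and expand the inner product. This gives
\begin{equation}\label{eq:step}
 \E_x\Delta_n\le a_n+4\tilde u_n\bigl(D_n-D_{n+1}-|s_n|_x^2\bigr)+C\nu.
\end{equation}

For a sequence $\omega$, put
$\tv(\omega)=\max_n|\omega_n|+\sum_n|\omega_{n+1}-\omega_n|$. This norm is
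submultiplicative. Summation by parts gives, for any sequence $y$,
\begin{equation}\label{eq:abel}
 \Bigl|\sum_n\omega_n(y_{n+1}-y_n)\Bigr|\le2\tv(\omega)\max_n|y_n|.
\end{equation}
From here on, $b$, $u$, and $\pi$ are evaluated at $G(x)$. By monotonicity
and \eqref{eq:barrier}, $\tv(\tilde u)\le7$ and $\tv(1/u)\le4\zeta^{-2}$.

For a function $\Phi$ of profiles, define its drift by
$d\Phi(x)=\E_x\Phi(G(xv))-\Phi(G(x))$. Suppose that $\Phi$ is increasing on
$[0,1]^m$ and $1$-Lipschitz in the supremum norm. Since $F\ge G-2\nu$ at
window starts, telescoping gives
\begin{equation}\label{eq:tel}
 \E\Phi(\xi\mathbf1)-\Phi(F(\varnothing))
 \le\E\sum_{t<N}d\Phi(X_t)+2J\nu.
\end{equation}

\smallskip\noindent\emph{Step 5: two rough bounds.}
Under the law $q_xw_{n+1}$, the ratio $w^\star/w_{n+1}$ has mean one and is
$1+O(R)$. Its fourth moment is thus $1+O(R^2)$. H\"older's inequality,
\eqref{eq:incr}, and $I_n\le1$ give
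\begin{align*}
 \E_xI_n(xv)^{3/4}&\le(1+CR^2)(I_n(x)-a_n)^{3/4}\\
 &\le(1+CR^2)I_n(x)^{3/4}-\tfrac34a_n.
\end{align*}
Since $\sum_nI_n\le1$, we have $\sum_nI_n^{3/4}\le m^{1/4}$. Sum over $n$
and telescope in time. Starting from any node,
\begin{equation}\label{eq:adv}
 \E\sum_{\text{rest of window}}a(X_t)\le CTm^{1/4}.
\end{equation}

Next take $H(f)=m^{-1}\sum_n(f_n-f_n^2/2)$. Multiply \eqref{eq:step} by
$(1-G_n(x))/m$, sum over $n$, and apply \eqref{eq:abel}. The result is
\[
 dH(x)\le\frac{a(x)+CR^2}m-\frac{e(x)}2+C\nu.
\]
Now \eqref{eq:tel}, \eqref{eq:adv}, and $JT\le CK$ imply
\begin{equation}\label{eq:energy}
 \mathcal E:=\E\sum_{t<N}e(X_t)\le CKm^{-3/4}\le CK^{1/4}\log K.
\end{equation}

\smallskip\noindent\emph{Step 6: the grid value is usually accurate.}
Call a node \emph{good} if $|b(G(x))-g|\le\zeta^2$. Call a window \emph{bad}
if the path takes a step in it from a node that is not good.

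Condition on the start of a window, and let $\mathcal E'$ be the expected
sum of $e(X_t)$ over that window. Split $G(X_t)-G(X_{\rm start})$ into a
martingale and a sum of conditional means. We have
$\E_x\Delta_n=\ip{w^\star-w_n}{\Delta_n}$, so
$\|\E_x\Delta\|\le CR\sqrt{e(x)}$. Orthogonality of martingale increments
and Cauchy--Schwarz now give
\[
 \E\|G(X_\kappa)-G(X_{\rm start})\|^2\le CT\mathcal E'
\]
for every stopping time $\kappa$ in the window. Taking $\kappa$ to be its
end and using Jensen's inequality gives the same bound for
$\|\bar f-G(X_{\rm start})\|^2$.

At a node that is not good, \eqref{eq:barrier} forces
$\|G(x)-\bar f\|\ge\zeta^4/32$. Apply Markov's inequality at the first such
node, and sum over windows:
\begin{equation}\label{eq:bad}
 \E[\text{number of bad windows}]\le C\zeta^{-8}T\mathcal E.
\end{equation}

\smallskip\noindent\emph{Step 7: the drift of the barrier.}
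Let $B(v)=b(G(xv))-b(G(x))$ and $z_n=(\Delta_n-B)/u_n$. Then $1+z_n$ is the
ratio of the new $u_n$ to the old one, so $z_n>-1$. Put
$h(z)=z-\log(1+z)\ge0$. Since $\sum_n\pi_n=1$, we have the identity
\begin{equation}\label{eq:dpsi}
 d\Psi(x)=\sum_n\pi_n\E_x\Delta_n-\eta\sum_n\ip{w^\star}{h(z_n)}.
\end{equation}
At any node, \eqref{eq:step} and \eqref{eq:abel} therefore give
\begin{equation}\label{eq:crude}
 d\Psi(x)\le C\eta\zeta^{-2}\bigl(a(x)+R^2\bigr)+C\nu.
\end{equation}

At a good node, $\tilde u_n/u_n=1+(b-g)/u_n$. This ratio is at least $1/2$
and has $\tv\le5$. Also
$\pi_na_n=\pi_n\ip{s_n}B+\eta\ip{s_n}{z_n}$. Substituting
\eqref{eq:step} into \eqref{eq:dpsi} and using \eqref{eq:abel} yields
\begin{align*}
 d\Psi(x)\le{}&C\eta R^2+C\nu+\sum_n\pi_n\ip{s_n}B\\
 &+\eta\sum_n\E_{q_x}\bigl[s_nz_n-w^\star h(z_n)-2s_n^2\bigr].
\end{align*}

The last bracket is nonpositive at every token. To see this, put
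$t=s_n/w^\star$, so that $t\le e^{2R}-1<2/3$. For such $t$,
\[
 \sup_{z>-1}\{tz-h(z)\}=-t-\log(1-t)\le t^2.
\]
Hence $s_nz_n-w^\star h(z_n)\le s_n^2/w^\star\le2s_n^2$.

In the remaining sum, $B$ does not depend on $n$. Apply \eqref{eq:abel} with
$\omega=\pi$ and $y_n=\ip{w_n-1}B$. By \eqref{eq:barrier},
$|y_n|\le CR\zeta^{-2}\sqrt{e(x)}$. So at a good node,
\begin{equation}\label{eq:fine}
 d\Psi(x)\le C\eta R^2+C\eta\zeta^{-4}R\sqrt{e(x)}+C\nu.
\end{equation}

\smallskip\noindent\emph{Step 8: summation.}
Sum \eqref{eq:fine} over the good nodes, using Cauchy--Schwarz. In each bad
window, sum the nonnegative right side of \eqref{eq:crude} from the first
node that is not good, using \eqref{eq:adv}. With \eqref{eq:bad} and
\eqref{eq:energy}, the total expected drift is at most
\begin{align*}
 &C\eta\bigl(K+\zeta^{-4}\sqrt{K\mathcal E}
   +\zeta^{-10}T^2m^{1/4}\mathcal E\bigr)+CN\nu\\
 &\qquad\le C\eta\bigl(K+K^{0.8}+K^{0.9}\log^3K\bigr)+CN\nu.
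\end{align*}
For large $K$, the right side of \eqref{eq:tel} for $\Psi$ is thus at most
$C_1\eta K$, where $C_1\ge1$ does not depend on $C_0$.

On the left side, $\E\Psi(\xi\mathbf1)=W(\varnothing)+\Psi(0)$, and
$\Psi(F(\varnothing))\le F_m(\varnothing)+\Psi(0)$ by monotonicity. Taking
$C_0=2C_1$ gives $W(\varnothing)-F_m(\varnothing)\le\varepsilon/2$. Together
with Step 1, this proves part (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
For a node $x$ at depth $t$ and each integer $l\ge0$, we construct
$\widehat W_l(x)\in[0,1]$ with root-mean-square error at most $A_t2^{-l}$,
where $A_t=(50\rho)^{N-t}$. Set $\widehat W_0=0$ everywhere, and
$\widehat W_l=\xi$ at leaves for $l\ge1$.

At an internal node, let $\Pi(c)=\E_{q_x}(W(xv)-c)_+$ for $c\in[0,1]$. By
\eqref{eq:root}, $W(x)$ is the zero of $\Pi(0)-c+(\rho-1)\Pi(c)$. Estimate
$\Pi$ by summing, over $j=1,\ldots,l$, the average of $16^{l-j}$ independent
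copies of the function
\[
 c\mapsto(\widehat W_j(xv)-c)_+-(\widehat W_{j-1}(xv)-c)_+,
 \qquad v\sim q_x.
\]
The expectations telescope, so the bias is at most $A_{t+1}2^{-l}$ for
every $c$.

For $U$ uniform on $[0,1]$,
\[
 (y-c)_+-(y'-c)_+=(y-y')\Pr\bigl(y'+U(y-y')>c\bigr).
\]
Consider an average of $M$ independent functions of this form. Symmetrize,
apply Jensen's inequality to the variables $U$, and sort the thresholds
$y'+U(y-y')$. The supremum over $c$ is then bounded by a maximum of partial
sums with independent signs. By Doob's inequality, the uniform deviation of
the average from its mean has $L^2$ norm at most
$4\|y-y'\|_{L^2}/\sqrt M$.

At level $j$ this is at most $12A_{t+1}2^{-j}4^{j-l}$. The uniform error in
$\Pi$ therefore has $L^2$ norm at most $25A_{t+1}2^{-l}$. Let
$\widehat W_l(x)$ minimize the absolute value of the estimated $\Gamma$ on
$[0,1]$. By the slope bound, its error is at most $2\rho$ times the uniform
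error in $\Pi$. This completes the induction.

The number of queries is at most $5^{N-t}32^l$, again by induction, because
$\sum_j2\cdot16^{l-j}32^j\le4\cdot32^l$. Choose the least $l$ with
$A_02^{-l}\le\varepsilon/2$, and apply Markov's inequality to the squared
error. The cost is $e^{O(N(1+R))}=e^{O(K)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $o(1)$ tends to zero as $\min\{N,K\}\to\infty$.

\smallskip\noindent\emph{Step 1: encoding labels in a watermark.}
Let $V=|\mathcal V|\ge2$ and $N_0\le N/2$. Give each prefix of length $N_0$
a label in $\{0,1\}$. Let $p_x$ be uniform and
$\delta=2R+2\log V+6$. Set $s_x=1$ exactly when $x$ equals or extends a
prefix labeled $0$. A query then reveals at most one label.

After label $1$ the score is zero, so the text is missed. After label $0$
there remain $n\ge N/2$ tokens. The green token scores at least $1/2$, and
every other token scores $\delta$ less. Under any attack, the conditional
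probability of a non-green token is at most $Ve^{R-\delta}$. The number $Z$
of such tokens thus satisfies $\E e^{\delta Z/2}\le(1+e^{-3})^n$. By
Markov's inequality, $\Lambda\ge n/4\ge\tau$ except with probability at most
$e^{-N/40}$.

So $\beta^\star(R)$ equals, up to $o(1)$, the largest probability with which
an attack on $N_0$ uniform tokens can reach label $1$.

\smallskip\noindent\emph{Step 2: the case $K>\sqrt N$.}
Here $1+\log N/\log K\le3$, so a bound $e^{\Omega(K)}$ suffices. Take
$N_0=\lfloor N/2\rfloor$. In the first distribution all labels are $0$. In
the second, draw a hidden string uniformly from $\mathcal V^{N_0}$. Give
label $1$ to the prefixes that agree with it in at least a fraction $\phi$
of the positions. An attack can match each hidden token independently with
probability $\phi_1=\rho/(\rho+V-1)$.

If $R\le8$, take $V=2$ and $\phi=(1/2+\phi_1)/2$. Hoeffding's inequality
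shows that this attack succeeds with probability $1-o(1)$, while a fixed
prefix has label $1$ with probability $e^{-\Omega(K)}$. If $R>8$, take
$V=\lfloor e^{R/2}\rfloor$ and $\phi=1/2$. Then $\phi_1>0.9$, so the attack
again succeeds, and a fixed prefix has label $1$ with probability at most
$(4/V)^{N_0/2}=e^{-\Omega(K)}$.

A union bound over the queries made against the all-zero labeling proves
(ii), for small enough $c$.

In the rest of the proof, $K\le\sqrt N$. Thus $R\le N^{-1/4}$. We take
$\mathcal V=\{-1,1\}$.

\smallskip\noindent\emph{Step 3: two laws with equal low frequencies.}
Let $\sigma=R/300$ and $D=\lfloor\sigma^{-1/2}/3\rfloor\ge N^{1/9}$. We
construct symmetric laws $\mathsf A_0,\mathsf A_1$ for a real variable
$\alpha$ such that
\begin{equation}\label{eq:match}
 \begin{gathered}
 \E_0e^{\mathrm ij\alpha}=\E_1e^{\mathrm ij\alpha}
 \quad(j\in\mathbb Z,\ |j|\le D),\\
 \E_0\alpha^2,\ \E_1\alpha^2\le2\sigma^2,\qquad
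 \E_1|\alpha|-\E_0|\alpha|\ge\sigma/3.
 \end{gathered}
\end{equation}

Put $y_j=(j/D)^4$ for $1\le j\le D$, and let $\mathcal L_j$ be the Lagrange
basis polynomials for these nodes. Put $y_*=1-\cos\sigma$, so that
$y_*\le\sigma^2/2\le y_1/162$. The product formulas for $\sin$ and $\sinh$
give
\[
 |\mathcal L_j(y_*)|\le|\mathcal L_j(0)|
 \le\prod_{i\ge1,\,i\ne j}\Bigl|1-\frac{j^4}{i^4}\Bigr|^{-1}
 =\frac{4\pi j}{\sinh\pi j}.
\]
These bounds sum to less than $2$. Set $c_j=\mathcal L_j(y_*)y_*/y_j$. For a
polynomial $P$ of degree at most $D$, interpolating $(P(y)-P(0))/y$ gives
\begin{equation}\label{eq:interp}
 P(y_*)-P(0)=\sum_jc_j\bigl(P(y_j)-P(0)\bigr).
\end{equation}

Let $\psi_j\in(0,\pi/2]$ solve $1-\cos\psi_j=y_j$. Then
$2y_j\le\psi_j^2\le3y_j$, and hence
\[
 \sum_j|c_j|\le1,\qquad \sum_j|c_j|\psi_j^2\le3\sigma^2,
\]
and $\sum_j|c_j|\psi_j\le3\sigma^2D^2\le\sigma/3$.

Under $\mathsf A_0$, give $|\alpha|$ mass $(c_j)_+/2$ at each $\psi_j$.
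Under $\mathsf A_1$, give it mass $(-c_j)_+/2$ at each $\psi_j$ and mass
$1/2$ at $\sigma$. Put the remaining mass at zero, and use a uniform sign.
The moment bounds in \eqref{eq:match} follow. The Fourier coefficients agree
by \eqref{eq:interp}, since $\cos j\alpha$ is a polynomial of degree $|j|$
in $1-\cos\alpha$.

\smallskip\noindent\emph{Step 4: a block.}
Let $M=\lceil R^{-2}\rceil$ and $s=\lceil3\log_2N\rceil$. A \emph{block of
type} $i\in\{0,1\}$ is a binary tree of depth $s+M+s$ with a hidden bit at
each endpoint. For each value of the first $s$ tokens, draw an independent
vector $\alpha\sim\mathsf A_i^{\otimes M}$. The next $M$ tokens
$v_1,\ldots,v_M$ determine $S=\sum_t\alpha_tv_t$. Each of the $2^s$
endpoints below receives an independent bit with mean $(1+\sin S)/2$.

Any $D$ endpoint bits have the same joint law in both types. Indeed, given
the amplitudes, the probability of a pattern is a product of $D$ factors
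$(1\pm\sin S)/2$. This is a trigonometric polynomial of degree at most $D$
in each of the independent amplitudes, so \eqref{eq:match} applies.

The two types nevertheless respond differently to attack. At each step, an
attack can choose any conditional token mean in $[-\mu,\mu]$, where
$\mu=\tanh(R/2)\in[R/3,R/2]$. For fixed $\alpha$, the maximum of $\E S$ is
$\mu\|\alpha\|_1$. Every attack satisfies
\[
 \E S^2\le2\|\alpha\|_2^2+2\mu^2\|\alpha\|_1^2\le3\|\alpha\|_2^2.
\]
Let $\chi(\alpha)$ be the maximum of $\E(1+\sin S)/2$ over attacks. Since
$|\sin S-S|\le S^2/2$,
\[
 \bigl|\chi(\alpha)-\tfrac12-\tfrac\mu2\|\alpha\|_1\bigr|\le\|\alpha\|_2^2.
\]
Writing $\chi_i$ for the mean of $\chi(\alpha)$ in type $i$, we obtain
\[
 \chi_1-\chi_0\ge\frac{\mu M\sigma}6-4M\sigma^2
 \ge\frac1{5400}-\frac8{300^2}>0.
\]

There are $2^s\ge N^3$ independent choices in each of the two outer
segments. By Hoeffding's inequality, the average of $\chi(\alpha)$ over the
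first segment is within $N^{-1/2}$ of $\chi_i$, except with probability
$2e^{-2N^2}$. The same holds for each average of bits over a last segment,
relative to its mean $(1+\sin S)/2$. An attack changes the law of $s$ tokens
by at most $sR=o(1)$ in total variation.

The whole construction has at most $2^{N+1}$ nodes. So with probability
$1-o(1)$, in every block of type $i$ the largest probability of reaching a
bit $1$ is $\chi_i+o(1)$, uniformly over blocks. Call this event
$\Omega$.

\smallskip\noindent\emph{Step 5: stages.}
A \emph{stage of type} $i$ consists of $L=\lceil C\log K\rceil$ layers of
independent type-$i$ blocks, with a new block attached to every endpoint of
the previous layer. An endpoint of the stage gets type $1$ if the average of
the $L$ bits on its path is at least $(\chi_0+\chi_1)/2$, and type $0$
otherwise. Attach a fresh stage of that type there, and continue for
\[
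 k=\Bigl\lfloor\frac N{2L(M+2s)}\Bigr\rfloor=\Theta(K/\log K)
\]
stages. The types of the final endpoints are the labels of Step 1. The two
distributions correspond to root types $0$ and $1$.

On $\Omega$, compare the bits along a path with independent Bernoulli
variables and apply Hoeffding's inequality, with the constant in $L$ large
enough. In a type-$0$ stage, every attack reaches a type-$1$ endpoint with
probability at most $K^{-2}$. In a type-$1$ stage, playing optimally in each
block does so with probability at least $1-K^{-2}$. A union bound over the
$k\le K$ stages proves (i).

\smallskip\noindent\emph{Step 6: indistinguishability.}
The types of any $D$ endpoints of a stage depend on at most $D$ bits in each
of its blocks. Their joint law is therefore the same for both stage types.

We claim that, with $j$ stages, any set of fewer than $(D+1)^j$ labels has a
law that does not depend on the root type. For $j=0$ the set is empty. For
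$j\ge1$, at most $D$ endpoints of the first stage have $(D+1)^{j-1}$ or more
members of the set below them. Given the first stage, the subtrees are
independent. By induction, the labels chosen below each other endpoint have
a law that does not depend on that endpoint's type. The joint law of the set
is thus determined by the law of at most $D$ endpoint types, which proves
the claim.

For a deterministic algorithm with fewer than $(D+1)^k$ queries, each
transcript specifies fewer than $(D+1)^k$ labels. It has the same
probability under both distributions. Averaging extends this to randomized
algorithms. Finally, $(D+1)^k\ge N^{k/9}=N^{\Omega(K/\log K)}$, which
proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Apply Theorem~\ref{thm:lower} with $\theta=0.01$. Under the second
distribution, $U\ge0.99$ with probability at least $0.94$. Under the first,
this probability is therefore at least $0.93$. With probability at least
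$0.92$ we then have both $U\ge0.99$ and $\beta^\star(R)\le0.01$. Averaging
gives the required pair.
\end{proof}

\section*{GenAI Usage Disclosure}
An AI system wrote this paper. The proofs have not been machine-checked.

\end{document}
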